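# The Exact Price of Sporadic and Approximate Coordination

Claude

*Autonomous unpublished manuscript*

### With Applications to Online Multi-Task Learning

**Abstract.** We consider online learners whose joint parameter vector must lie in a convex set. The set is accessible only through the approximate projections of Hirnschall, Singla, Tschiatschek and Krause (2017), which are computed at selected rounds and up to a prescribed objective gap. For every schedule of rounds and accuracies, we determine the dimension-free minimax regret exactly. The lower bound holds for randomized coordinators and all projection weights, and a simple deterministic algorithm attains it. For $K$ tasks of unit radius and $m$ evenly spaced projections of accuracy $\delta$, the optimal average regret is asymptotically $\big(K/m+2\sqrt{K\delta/m}\big)^{1/2}$. A second lower bound shows that choosing the schedule adaptively gains at most a constant factor, even if predictions may leave the set at a linear penalty.

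## 1 Introduction

Learners that serve related tasks are often tied together by constraints on their parameters. Hirnschall et al. (2017) describe these ties by a convex set $S^*$. Their algorithm CoOL enforces them by projecting the joint parameter vector onto $S^*$. Because a projection is expensive, they run it only at selected rounds and solve it only approximately. Their regret bound pays one extra term for each of these savings.

In this paper, we ask how much of that payment is necessary for any algorithm.

### 1.1 Motivating Questions

**How accurate must a projection be?** The bound for CoOL is sublinear only if the errors tend to zero. This could be a property of the problem or of the algorithm.

**Can rate and accuracy be exchanged?** A fixed computing budget buys a few accurate projections or many rough ones. The errors are adversarial, so there is no evident reason for rough answers to average out.

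### 1.2 Our Approach

**Predictions that respect the structure.** If predictions may ignore $S^*$ at no cost, independent learners already attain the worst-case order $\sqrt{KT}$ with no projection. We therefore study the hard-constraint version described in Section 2.2 of Hirnschall et al., and then a version that charges for violations.

**Projection onto a contracted set.** Our algorithm extrapolates its query, projects it, and moves only part of the way towards the reply.

**A set revealed one vertex at a time.** The hard instance is a slightly rounded simplex. Each projection reveals one vertex. The optimality conditions for tuning the algorithm turn out to describe this simplex, which is why the two bounds coincide.

### 1.3 Main Contributions

Theorem 1 gives the exact minimax regret for every schedule, and Corollary 1 evaluates it for regular schedules. The table shows the outcome for one projection per round with fixed accuracy $\delta\le1$, unit radii and gradients, and balanced task counts.

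| Method | Regret |
|---|---|
| CoOL (Theorem 3 of Hirnschall et al.) | $O(\sqrt{KT}+\sqrt\delta\,T^{3/2})$ |
| Lazy projection | $O(\sqrt{KT}+\sqrt\delta\,T)$ |
| Minimax, as $K/T\to0$ and $\delta\to0$ | $(1+o(1))\big(KT+2\sqrt{K\delta}\,T^{3/2}\big)^{1/2}$ |

Theorem 2 gives the exchange rate between rate and accuracy, also for adaptive schedules. For reaching average regret $\rho$, a projection of accuracy $\delta$ is worth $\min\{1,\rho^2/\delta\}$ exact projections, up to constant factors.

## 2 Preliminaries

### 2.1 The Model and Protocol

**Tasks and learners.** There are $K$ tasks, each with parameters in $\mathbb R^d$. We write $w_z$ for the block of $w\in\mathbb R^{dK}$ that belongs to task $z$. Norms are Euclidean.

**Online protocol.** In round $t\le T$, the system holds a joint vector $w^t$ and a task $z^t$ arrives. The system pays $\ell^t(w^t_{z^t})$ for a convex function $\ell^t$ and observes a subgradient of norm at most $G$. Padding this subgradient with zeros gives $g^t\in\mathbb R^{dK}$.

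A *coordinator* is any measurable, possibly randomized, rule for running the system. It sees all past feedback and has unlimited memory and computation.

### 2.2 Access to the Structure

The structure is a compact convex set $S^*$ containing the starting point $0$. It is *$R$-bounded* if $\|w_z\|\le R$ for all $w\in S^*$ and all $z$.

**Approximate projections.** The coordinator learns about $S^*$ only by calling AprxProj. A call specifies a point $q\in\mathbb R^{dK}$, weights $Q_1,\dots,Q_K\in[0,1]$ and an accuracy $\delta\ge0$. A *valid reply* is any $v\in S^*$ with
$$\sum_zQ_z\|v_z-q_z\|^2\le\min_{w\in S^*}\sum_zQ_z\|w_z-q_z\|^2+\delta .$$
This is the function used by Hirnschall et al. Scaling the weights and $\delta$ together changes nothing, so $Q_z\le1$ only fixes the unit of accuracy.

**Schedules.** A schedule divides the $T$ rounds into consecutive blocks of lengths $n_1,\dots,n_m\ge1$. After block $i<m$, one call of accuracy $\delta_i$ is made.

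### 2.3 Objective

An *instance* consists of $S^*$, a sequence of tasks and losses fixed in advance, and a deterministic rule that gives valid replies. This rule may depend on the round and on earlier calls. The regret against $u\in S^*$ is
$$\mathrm{Regret}(u)=\sum_{t=1}^T\big(\ell^t(w^t_{z^t})-\ell^t(u_{z^t})\big).$$
A coordinator is *feasible* if, on every instance of the class considered, $w^t\in S^*$ almost surely for all $t$.

## 3 Methodology

### 3.1 Specification of the Learners

The joint prediction is a constant vector $x_i$ during block $i$, with $x_1=0$. Each learner accumulates its own gradients. For a learning rate $\eta>0$, the learners jointly hold
$$y_i=-\eta\sum_{t\text{ in blocks }1,\dots,i}g^t$$
after block $i$. They communicate only at the ends of blocks.

### 3.2 Lazy Projection

A natural baseline takes $x_{i+1}$ to be an approximate projection of $y_i$, following the lazy method of Zinkevich (2003). For $\|u\|\le D$ and a suitable $\eta$, it satisfies the standard bound
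$$\mathrm{Regret}(u)\le GD\Big(\sum_in_i^2\Big)^{1/2}+G\sum_{i<m}n_{i+1}\sqrt{\delta_i},\tag{1}$$
which we rederive in Appendix F.

### 3.3 Extrapolated Coordination: ExCo

> **Algorithm 1: ExCo.** Input: $\eta>0$ and $k_1,\dots,k_{m-1}\in(0,1]$. After block $i<m$:
> 1. Collect $y_i$ and set $q_i=x_i+(y_i-x_i)/k_i$.
> 2. Call AprxProj at $q_i$ with unit weights and accuracy $\delta_i$. Let $v_i$ be the reply.
> 3. Send $x_{i+1}=x_i+k_i(v_i-x_i)$ to the learners.

ExCo is feasible because $S^*$ is convex. The point $x_{i+1}$ is a projection of $y_i$ onto the contracted set $x_i+k_i(S^*-x_i)$, with accuracy $k_i^2\delta_i$. Taking $k_i=1$ gives the baseline.

**Tuning.** A *tuning* consists of numbers $0\le r_i<p_i\le1$ for $i\le m$, with $p_1=1$ and $r_m=0$, such that for each $i<m$:

- if $\delta_i>0$, then $r_i<p_{i+1}<1$;
- if $\delta_i=0$, then $r_i=0$ and $p_{i+1}=1$.

It determines $k_i=1-r_i/p_{i+1}$ and the two quantities
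$$A=\sum_{i=1}^m\frac{n_i^2}{p_i^2-r_i^2},\qquad B=\sum_{i<m}B_i,\qquad B_i=\frac{\delta_i(p_{i+1}-r_i)^2}{1-p_{i+1}^2},$$
where $B_i=0$ if $\delta_i=0$.

**Remark.** Distant queries are necessary when the projections are rough. Suppose a feasible coordinator only queries within distance $\Lambda$ of the convex hull of $0$ and its earlier replies. Take $K=d=1$, losses $-Gw$, and $S^*=[0,\rho]$ with $\rho\le\delta/(2\Lambda)$. The reply $0$ is then always valid at accuracy $\delta$. The coordinator cannot exclude $S^*=\{0\}$, so it predicts $0$ and has regret $G\rho T$.

## 4 Theoretical Guarantees

The proofs are in the appendices. In every lower bound, the required dimension is independent of the coordinator.

### 4.1 Generic Bounds

Fix a schedule and put $\sigma_i=\sqrt{\delta_i}$. For positive numbers $\rho_1,\dots,\rho_m$, define
$$a_1=\rho_1,\qquad a_{i+1}=\rho_{i+1}\sqrt{1+\sigma_i^2/\rho_i^2}-\sigma_i .\tag{2}$$
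The *value* of the schedule at radius $D>0$ is
$$V=\sup\Big\{\sum_in_i\rho_i\ :\ \sum_ia_i^2\le D^2\Big\}.$$

**Theorem 1.** *For every schedule and every $K\ge1$, the following hold.*

*(a) $V$ equals the minimum of $\sqrt{A(D^2+B)}$ over all tunings.*

*(b) With a minimizing tuning and $\eta=G^{-1}\sqrt{(D^2+B)/A}$, ExCo has $\mathrm{Regret}(u)\le GV$ on every instance, for every $u\in S^*$ with $\|u\|\le D$.*

*(c) Let $\zeta>0$ and let $d$ be sufficiently large. For every feasible coordinator, there are an instance with linear losses and a point $u\in S^*$ with $\|u\|\le D$ such that $\mathbf E[\mathrm{Regret}(u)]\ge GV-\zeta$.*

In the hard instance, $G\rho_i$ is the regret per round in block $i$, and the $a_i$ are the coordinates of $u$. If $a_{i+1}=0$, then (2) reads
$$\frac1{\rho_{i+1}^2}=\frac1{\rho_i^2}+\frac1{\delta_i}.$$
Thus adversarial projection errors combine by the same rule as the variances of independent measurements.

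### 4.2 Bounds for Adaptive Schedules and Soft Constraints

Hirnschall et al. allow the rounds and accuracies to be set dynamically, and their learners may leave $S^*$ between projections. The next theorem permits both. The coordinator may make any finite number of calls after each round, with accuracies of its choice in $[0,R^2]$. Its predictions need only satisfy $\|w^t_z\|\le R$.

**Theorem 2.** *Let $0<\rho\le R/2$ and let $d$ be sufficiently large. Suppose that, on every $R$-bounded instance, the calls of a coordinator satisfy*
$$\mathbf E\Big[\sum_{\rm calls}\frac1{\max\{\delta,\rho^2\}}\Big]\le\frac{KR^2}{144\rho^4}.$$
*Then there are an $R$-bounded instance with linear losses and a point $u\in S^*$ such that*
$$\mathbf E\Big[\mathrm{Regret}(u)+2G\sum_t\mathrm{dist}(w^t,S^*)\Big]\ge\frac{G\rho T}6.\tag{3}$$

### 4.3 Bounds for Specific Settings

For a common accuracy $\delta$ and a number $m>0$, put
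$$\bar\rho=\Big(\frac{KR^2}m+2R\sqrt{\frac{K\delta}m}\Big)^{1/2}.$$

**Corollary 1 (regular schedules).** *Take $m$ blocks of equal length, where $K$ divides $m$, and suppose $\delta+\bar\rho^2<R^2$. The minimax regret of feasible coordinators on $R$-bounded instances, in the supremum over $d$, lies between*
$$GT\bar\rho\,\sqrt{1-(\delta+\bar\rho^2)/R^2}\qquad\text{and}\qquad GT\bar\rho .$$

**Corollary 2 (random schedules).** *Let $\delta\le R^2$, $\alpha\in(0,1]$ and $m=\alpha T$, and consider $R$-bounded instances. If a call follows each round independently with probability $\alpha$, then ExCo with suitable constants $k$ and $\eta$ has expected regret at most $\sqrt2\,GT\bar\rho$.*

*Conversely, let $d$ be sufficiently large, and consider any coordinator that makes at most $m$ calls in expectation, all of accuracy $\delta$. On some instance, the left side of (3) is at least $GT\min\{R,\bar\rho\}/78$.*

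Always predicting $0$ gives regret at most $GRT$. Corollary 2 is therefore tight up to constants throughout its range.

## 5 Case Study on the CoOL Schedule

CoOL uses weights $\sqrt{\tau_z^t}$ and step sizes $\eta/\sqrt{\tau_z^t}$, where $\tau^t_z$ counts the occurrences of task $z$. Corollary 1 of Hirnschall et al. pairs these unnormalized weights with accuracies $c\sqrt{K/t}$. We examine these accuracies for $c>0$, $G=R=1$ and one call per round.

**CoOL can stall.** Take $S^*=[0,1]^K$, tasks in cyclic order, and losses $-\gamma w$ with $\gamma=\min\{1,\sqrt c/\eta\}$. Starting from $0$, the reply $0$ has objective value $\eta^2\gamma^2/\sqrt{\tau^t_{z^t}}\le c\sqrt{K/t}$. It is always valid, so the regret is $\gamma T$. This agrees with their bound, which is linear at this rate of coordination.

**These accuracies suffice.** Give every task the weight $\sqrt{t/K}$, which is at most CoOL's largest weight. The normalized accuracy is then $cK/t$, and (1) gives regret at most $(1+2\sqrt c)\sqrt{KT}$.

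**Their order cannot be relaxed.** Let $K$ divide $T$. In the hard instance of Corollary 1, each task occurs $T/K$ times, so CoOL's weights are at most $\sqrt{T/K}$. Any weights with this bound give normalized accuracy at least $cK/T$. Every feasible coordinator using such weights has worst-case regret at least
$$(1-o(1))\sqrt{(1+2\sqrt c)KT}\qquad\text{as }(1+c)K/T\to0.$$
Regret $O(\sqrt{KT})$ therefore requires $c=O(1)$.

## 6 Related Work

**Multi-task learning with constraints.** Lugosi et al. (2009) study hard constraints on finite joint action sets. Our protocol is that of Hirnschall et al. (2017), who prove upper bounds only. Mahdavi et al. (2012) trade regret against violations using explicit constraint functions, which our coordinator does not have.

**Inexact projections.** With exact projections in every round, $V=D\sqrt T$, the classical minimax value (Abernethy et al., 2008). Schlisselberg et al. (2025) give tight bounds on the effect of inexact updates on mirror descent. The stalling in Section 5 is an example of that effect. Barré et al. (2023) give tight analyses of offline methods with inexact proximal steps. We know of no earlier minimax characterization of regret in terms of projection accuracy.

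**Linear optimization oracles.** Online Frank–Wolfe methods have regret $O(T^{3/4})$ (Hazan & Kale, 2012; Garber & Kretzu, 2022; Weibel et al., 2025). Sinha (2026), Weibel et al. (2026) and Aggarwal (2026) prove lower bounds of this order, and Aggarwal treats all budgets and randomized learners. These are the closest earlier lower bounds, and we borrow their argument that feasibility confines a learner to the points already revealed.

A distant approximate projection simulates linear optimization to any accuracy (Hu, 2026). The $T^{3/4}$ rate corresponds to the rough end $\delta\asymp R^2$ of our trade-off. Our results cover the range down to exact projections, with unequal accuracies and arbitrary timing.

**Techniques.** The update of ExCo is a contracting-point step (Doikov & Nesterov, 2020) applied to the lazy projection objective. Its potential is related to that of Weibel et al. (2025). Random frames (Woodworth & Srebro, 2016) and small ordered offsets (Nemirovski, 1994) are established tools for oracle lower bounds.

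## 7 Conclusions

We determined the exact dimension-free regret of sporadic and approximate coordination under hard constraints. Rough projections can replace accurate ones at a fixed exchange rate. Adaptive schedules and penalized violations improve this rate by at most a constant factor.

Our lower bounds need large $d$ and oracle-only access to $S^*$. They do not determine the cost of learning scalar tasks with a known structure, such as hemimetrics.

## References

- Abernethy, J., Bartlett, P., Rakhlin, A., and Tewari, A. Optimal strategies and minimax lower bounds for online convex games. *COLT*, 2008.
- Aggarwal, V. Sharp oracle-regret tradeoffs for projection-free online convex optimization. arXiv:2610.00254, 2026.
- Barré, M., Taylor, A., and Bach, F. Principled analyses and design of first-order methods with inexact proximal operators. *Mathematical Programming*, 2023.
- Doikov, N. and Nesterov, Y. Affine-invariant contracting-point methods for convex optimization. arXiv:2009.08894, 2020.
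- Garber, D. and Kretzu, B. New projection-free algorithms for online convex optimization with adaptive regret guarantees. *COLT*, 2022.
- Hazan, E. and Kale, S. Projection-free online learning. *ICML*, 2012.
- Hirnschall, C., Singla, A., Tschiatschek, S., and Krause, A. Coordinated online learning with applications to learning user preferences. arXiv:1702.02849, 2017.
- Hu, T. Robustness of the Frank-Wolfe method under inexact oracles and the cost of linear minimization. arXiv:2601.11548, 2026.
- Lugosi, G., Papaspiliopoulos, O., and Stoltz, G. Online multi-task learning with hard constraints. *COLT*, 2009.
- Mahdavi, M., Jin, R., and Yang, T. Trading regret for efficiency: online convex optimization with long term constraints. *JMLR*, 2012.
- Nemirovski, A. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 1994.
- Schlisselberg, O., Sherman, U., Koren, T., and Mansour, Y. The hidden cost of approximation in online mirror descent. arXiv:2511.22283, 2025.
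- Sinha, M. Lower bounds for linear-oracle online learning. arXiv:2609.38375, 2026.
- Weibel, J., Gaillard, P., Koolen, W., and Taylor, A. Optimized projection-free algorithms for online learning: construction and worst-case analysis. arXiv:2506.05855, 2025.
- Weibel, J., Gaillard, P., Koolen, W., and Taylor, A. An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles. arXiv:2610.37845, 2026.
- Woodworth, B. and Srebro, N. Tight complexity bounds for optimizing composite objectives. *NIPS*, 2016.
- Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A Outline of the Supplement

Appendix B defines the random instances used in both lower bounds. Appendix C proves two lemmas for the upper bound and two for the lower bounds. Appendices D and E prove the theorems. Appendix F proves the corollaries and (1).

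## B Preliminaries

**Chains.** A *chain* consists of:

- a *frame* of $N$ orthonormal vectors, each supported on a prescribed task;
- subspaces $E_0\subseteq\dots\subseteq E_M$ spanned by prescribed frame vectors, with $E_M$ spanned by all of them;
- points $b_0=0,b_1,\dots,b_M$ with prescribed coordinates in the frame and $b_j\in E_j$.

The frame is drawn uniformly at random, independently across tasks. Let $\Pi_j$ be the orthogonal projection onto $E_j$. It acts on each task separately.

Let $\mathbb B$ be the product of the $K$ unit balls. For $\varepsilon>0$, put
$$\varepsilon_i=\varepsilon(1-i/M),\qquad S_j=\mathrm{conv}\bigcup_{i\le j}(b_i+\varepsilon_i\mathbb B),\qquad S^*=S_M.$$

**Admissible jumps.** A jump from $j$ to $j'>j$ is *$\delta$-admissible* if the following holds. For every probability vector $\lambda$ on $\{0,\dots,M\}$, one can move the mass on indices above $j'$ to indices at most $j'$, obtaining $\lambda'$, so that $c=\sum_i\lambda_ib_i$ and $c'=\sum_i\lambda'_ib_i$ satisfy
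$$\Pi_jc'=\Pi_jc,\qquad\sum_z\big(\|c'_z\|^2-\|c_z\|^2\big)_+\le\delta.\tag{4}$$

**The ideal run.** The environment keeps a *level*, initially $0$, and acts as follows.

- Before a round, it may raise the level to a prescribed value.
- Each loss is linear. Its gradient has prescribed frame coordinates and lies in $E_j$, where $j$ is the current level.
- A call of accuracy $\delta$ at level $j<M$ causes a $\delta$-admissible jump to a level $j'$ determined by $j$ and $\delta$. The reply is the exact weighted projection onto $S_{j'}$, with ties broken by minimum norm.
- At level $M$, replies are exact projections onto $S_M$.

The *level-$j$ data* are the coordinator's random seed, the frame vectors in $E_j$, and $b_0,\dots,b_j$. They determine the run until the level first exceeds $j$. In particular, they determine whether a call is made at level $j<M$, and its query.

**The real instance.** For a fixed frame, the real instance has structure $S^*$ and the same losses. It gives the ideal replies for as long as they are valid, and exact projections onto $S^*$ afterwards. The two runs coincide whenever all ideal replies are valid.

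## C Lemmas

**Lemma 1 (one call).** *Let $x\in S^*$, $k\in(0,1]$ and $P\in(0,1)$. Suppose that $F(s)=\|s-y\|^2+\mathrm{const}$ satisfies $F(s)\ge P(1-k)^2\|s-x\|^2$ on $S^*$. Let $v$ be a valid reply at $q=x+(y-x)/k$ with unit weights and accuracy $\delta$, and let $x'=x+k(v-x)$. Then*
$$F(s)+\frac{\delta k^2P}{1-P}\ge P\|s-x'\|^2\qquad\text{for all }s\in S^*.$$
*If $\delta=0$, the statement also holds for $P=1$, with the error term omitted.*

*Proof.* Fix $s\in S^*$ and put
$$\Delta=\frac{s-v}{1-P+Pk},\qquad s^\circ=v+(1-P)\Delta=s-Pk\Delta,\qquad h=s^\circ-x.$$
The point $s^\circ$ lies between $v$ and $s$, so it is in $S^*$. Hence $\|v-q\|^2-\|s^\circ-q\|^2\le\delta$. Expanding this and multiplying by $Pk^2/(1-P)$ gives
$$\frac{\delta k^2P}{1-P}\ge Pk^2(1-P)\|\Delta\|^2-2Pk^2\langle\Delta,h\rangle+2Pk\langle\Delta,y-x\rangle.$$
We also have
$$F(s)=F(s^\circ)+2Pk\langle\Delta,h-(y-x)\rangle+P^2k^2\|\Delta\|^2.$$
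Adding the two displays and using the hypothesis at $s^\circ$,
$$F(s)+\frac{\delta k^2P}{1-P}\ge P(1-k)^2\|h\|^2+2Pk(1-k)\langle\Delta,h\rangle+Pk^2\|\Delta\|^2 .$$
The right side is $P\|(1-k)h+k\Delta\|^2$, and
$$(1-k)h+k\Delta=(1-k)(s-x)+k(s-v)=s-x'.$$
For the last claim, the hypothesis with $P=1$ implies the hypothesis for every $P<1$. Let $P\to1$. ∎

**Lemma 2 (regret of ExCo).** *For every tuning, every $\eta>0$ and every $u\in S^*$,*
$$\mathrm{Regret}(u)\le\frac{\|u\|^2+B}{2\eta}+\frac{\eta G^2A}2.$$

*Proof.* Let
$$F_i(s)=\|s\|^2-2\eta\sum_{t\text{ in blocks }1,\dots,i}\langle g^t,w^t-s\rangle=\|s-y_i\|^2+\mathrm{const}.$$
Suppose that $F_{i-1}(s)+C\ge p_i^2\|s-x_i\|^2$ on $S^*$. This holds for $i=1$ with $C=0$. We have
$$F_{i-1}(s)-F_i(s)\le2\eta Gn_i\|s-x_i\|\le(p_i^2-r_i^2)\|s-x_i\|^2+\frac{\eta^2G^2n_i^2}{p_i^2-r_i^2}.$$
After adding the last term to $C$, we get $F_i(s)+C\ge r_i^2\|s-x_i\|^2$ on $S^*$.

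If $i<m$, apply Lemma 1 with $P=p_{i+1}^2$ and $k=k_i$, for which $P(1-k)^2=r_i^2$. After adding $B_i$ to $C$, the supposition holds for $i+1$.

At the end, $F_m(u)+\eta^2G^2A+B\ge0$. Convexity of the losses gives the claim. ∎

**Lemma 3 (ideal replies are valid).** *Let $H\ge\max_i\|b_i\|$ be positive, $\gamma=\varepsilon/(4HM)$ and $d>N$. For every coordinator, the probability that some ideal reply is invalid for $S^*$ is at most $KMN(1+\gamma^{-2})/(d-N)$.*

*Proof.* **Step 1: Queries are nearly orthogonal to the hidden vectors.** At most one call is made at each level $j<M$. Condition on the level-$j$ data, and let $q$ be the query of that call. Each remaining frame vector is uniform on the unit sphere of the orthogonal complement of $E_j$ within its task. That complement has dimension at least $d-N$. Therefore
$$\mathbf E\|(\Pi_Mq-\Pi_jq)_z\|^2\le\frac N{d-N}\|(q-\Pi_jq)_z\|^2.$$
By Pythagoras' theorem and Markov's inequality,
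$$\|(\Pi_Mq-\Pi_jq)_z\|\le\gamma\|(q-\Pi_Mq)_z\|\tag{5}$$
fails with probability at most $N(1+\gamma^{-2})/(d-N)$. Take a union bound over $j$ and $z$.

**Step 2: If (5) holds for all $z$, the reply is valid.** The set $S^*$ is the union, over probability vectors $\lambda$, of the sets $c+r\mathbb B$ with $c=\sum_i\lambda_ib_i$ and $r=\sum_i\lambda_i\varepsilon_i$. The weighted squared distance from $q$ to such a set is
$$\sum_zQ_z(\|q_z-c_z\|-r)_+^2.$$
Choose $\lambda$ minimizing it, and take $\lambda'$ and $c'$ from (4). Let $\mu$ be the mass moved and $r'=\sum_i\lambda'_i\varepsilon_i$. Then
$$c'+r'\mathbb B\subseteq S_{j'},\qquad\|c'-c\|\le2\mu H,\qquad r'\ge r+\mu\varepsilon/M.$$

Fix $z$. Put $\theta=\|q_z-c_z\|$, $\theta'=\|q_z-c'_z\|$ and $\beta_z=(\|c'_z\|^2-\|c_z\|^2)_+$. The vector $c'-c$ lies in $E_M$ and is orthogonal to $E_j$. Also $\|(q-\Pi_Mq)_z\|\le\theta'$, because $c'\in E_M$. So (5) gives $|\langle q_z,c'_z-c_z\rangle|\le2\mu H\gamma\theta'$, and hence
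$$\theta'^2\le\theta^2+\beta_z+(\mu\varepsilon/M)\theta'.$$
It follows that $\theta'-\mu\varepsilon/M\le\sqrt{\theta^2+\beta_z}$. The function $x\mapsto(\sqrt x-r)_+^2$ is 1-Lipschitz, so
$$(\theta'-r')_+^2\le\big(\sqrt{\theta^2+\beta_z}-r\big)_+^2\le(\theta-r)_+^2+\beta_z.$$
Multiply by $Q_z\le1$ and sum over $z$. By (4), the optimum over $S_{j'}$ exceeds the optimum over $S^*$ by at most $\delta$. ∎

**Lemma 4 (the hard simplex).** *Fix a schedule, numbers $0\le\sigma_i\le\sqrt{\delta_i}$ and $\rho_i>0$, and define $a_i$ by (2). Assign tasks $z(i)$ to the blocks so that $z(i+1)=z(i)$ whenever $\sigma_i>0$. Take a frame $e_1,\dots,e_m$ with $e_i$ in task $z(i)$, and put*
$$c_i=\sum_{j\le i}a_je_j,\qquad b_i=c_i-\sigma_ie_{i+1}\ \ (1\le i<m),\qquad b_m=u=c_m.$$
*For every $\zeta>0$, all sufficiently small $\varepsilon$ and all sufficiently large $d$, every feasible coordinator has*
$$\mathbf E[\mathrm{Regret}(u)]\ge G\sum_in_i\rho_i-\zeta$$
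*on some instance with linear losses and structure $S_m$. Feasibility is needed only on subsets of these structures.*

*Proof.* **Step 1: The run.** Let $E_j=\mathrm{span}(e_1,\dots,e_{j+1})$ for $j<m$, and $E_m=E_{m-1}$. The level during block $i$ is $i-1$, and call $i$ jumps to level $i$.

To check admissibility, move all mass above $i$ to $b_i$. Since $\Pi_{i-1}b_j=c_i$ for all $j\ge i$, the first condition in (4) holds. The part of $c'$ orthogonal to $E_{i-1}$ is $-\lambda'_i\sigma_ie_{i+1}$. Its squared norm is at most $\delta_i$, which gives the second condition.

**Step 2: The losses.** Define
$$\nu_1=e_1,\qquad\nu_{i+1}=\frac{\sigma_i\nu_i+\rho_ie_{i+1}}{\sqrt{\sigma_i^2+\rho_i^2}}.$$
Each $\nu_i$ is a unit vector in $E_{i-1}$, supported on task $z(i)$. Every round of block $i$ has task $z(i)$ and loss $-G\langle\nu_i,\cdot\rangle$. We claim that
$$\langle\nu_i,u-b_j\rangle=\langle\nu_i,c_i-b_j\rangle=\rho_i\qquad(0\le j<i).\tag{6}$$
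The first equality holds because $u-c_i$ is orthogonal to $E_{i-1}$. The second holds for $i=1$ by (2). For the induction step, write
$$c_{i+1}-b_i=(a_{i+1}+\sigma_i)e_{i+1},\qquad c_{i+1}-b_j=(c_i-b_j)+a_{i+1}e_{i+1}\quad(j<i).$$
In both cases, the inner product with $\nu_{i+1}$ is $\rho_i(a_{i+1}+\sigma_i)/\sqrt{\sigma_i^2+\rho_i^2}$. By (2), this equals $\rho_{i+1}$.

**Step 3: Feasibility.** Fix the frame and a block $i$. Consider a second instance with structure $S_{i-1}$ and the same losses. It gives the ideal replies for as long as they are valid for $S_{i-1}$, and exact projections afterwards.

Suppose all ideal replies are valid for $S^*$. The first $i-1$ of them lie in $S_{i-1}\subseteq S^*$, so they are also valid for $S_{i-1}$. The coordinator therefore makes the same predictions in block $i$ on both instances. Feasibility on the second instance forces $w^t\in S_{i-1}$, apart from a null set of seeds. By (6), each round of the block then has regret at least $G(\rho_i-\varepsilon)$.

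**Step 4: Combination.** By Lemma 3, all ideal replies are valid with probability tending to one as $d\to\infty$. In any case, feasibility bounds the regret below by $-GT(2H+\varepsilon)$. Take $\varepsilon$ small and then $d$ large. The claimed bound holds on average over the frame, and hence for some frame. ∎

## D Proof of Theorem 1

**Preparation.** Lemma 4, with $\sigma_i=\sqrt{\delta_i}$ and a single task, proves (c). Lemma 2 shows that each tuning gives regret at most $G\sqrt{A(D^2+B)}$ with the stated $\eta$. Together they give $V\le\sqrt{A(D^2+B)}$ for every tuning. It remains to find a tuning that satisfies the reverse inequality.

**Step 1: A minimizer exists.** Fix $p_1=1$ and $r_m=0$. Also fix $r_i=0$ and $p_{i+1}=1$ whenever $\delta_i=0$. Let the remaining variables range over the open set on which $|r_i|<p_i$ for all $i$, and $p_{i+1}<1$ whenever $\delta_i>0$.

Since $A\ge1$ and $D>0$, both $A$ and $B$ are bounded on each sublevel set of $A(D^2+B)$. The bound on $A$ keeps $p_i^2-r_i^2$ away from $0$, and so keeps $|r_i|$ away from $1$. The bound on $B$ then keeps $p_{i+1}$ away from $1$ whenever $\delta_i>0$. The sublevel sets are therefore compact, and a minimizer exists.

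**Step 2: Optimality conditions.** At a minimizer, put
$$\lambda=\sqrt{(D^2+B)/A},\qquad\rho_i=\frac{\lambda n_i}{p_i^2-r_i^2}.$$
Then $\lambda^2\nabla A+\nabla B=0$. Fix $i$ with $\delta_i>0$. Write $p=p_{i+1}$, $r=r_i$, $\sigma=\sigma_i$ and
$$\omega=\frac{\sigma(p-r)}{1-p^2},\qquad\text{so that}\qquad B_i=\omega^2(1-p^2).$$
The derivatives in $r$ and $p$ give
$$r\rho_i^2=\sigma\omega,\qquad p\rho_{i+1}^2=\omega(\sigma+p\omega).\tag{7}$$
By the first equation, $r$ and $p-r$ have the same sign. Since $p>0$, this forces $0<r<p$. The minimizer is therefore a tuning, and $\omega>0$.

**Step 3: The corresponding simplex.** Using (7) and $\sigma r=\sigma p-\omega(1-p^2)$,
$$1+\frac{\sigma^2}{\rho_i^2}=1+\frac{\sigma r}\omega=\frac{p(\sigma+p\omega)}\omega.$$
Multiplying by $\rho_{i+1}^2$ gives $(\sigma+p\omega)^2$, so (2) yields $a_{i+1}=p\omega$. Hence $a_{i+1}^2+B_i=\omega^2$. From (7), we also get
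$$p^2\rho_{i+1}^2-r^2\rho_i^2=\sigma\omega(p-r)+p^2\omega^2=\omega^2.$$
Thus
$$a_{i+1}^2+B_i=p_{i+1}^2\rho_{i+1}^2-r_i^2\rho_i^2.\tag{8}$$
If $\delta_i=0$, both sides of (8) equal $\rho_{i+1}^2$.

**Step 4: Combination.** Sum (8) over $i<m$ and add $a_1^2=p_1^2\rho_1^2$. Since $r_m=0$,
$$\sum_ia_i^2+B=\sum_i(p_i^2-r_i^2)\rho_i^2=\lambda^2A=D^2+B.$$
So $\sum_ia_i^2=D^2$, and
$$V\ge\sum_in_i\rho_i=\lambda A=\sqrt{A(D^2+B)}.$$
This proves (a) and (b). ∎

## E Proof of Theorem 2

**Preparation.** Put
$$L=\Big\lfloor\frac{R^2}{3\rho^2}\Big\rfloor\ge1,\qquad\sigma=\rho\sqrt L,\qquad M=KL(L+1)\ge\frac{KR^4}{18\rho^4},\qquad\varepsilon=\frac\rho{200}.$$
There are $KL$ phases $\pi=0,\dots,KL-1$, and each task is assigned $L$ of them. Phase $\pi$ has its own frame vectors $e_\pi,f_{\pi,1},\dots,f_{\pi,L}$ in its task. It also has an independent fair coin $\chi_\pi\in\{0,1\}$. Define $h_0=0$ and $h_{\pi+1}=h_\pi+\chi_\pi\rho e_\pi$. The chain is
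$$b_{\pi(L+1)}=h_\pi,\qquad b_{\pi(L+1)+l}=h_\pi+\rho e_\pi-\sigma f_{\pi,l}\ \ (1\le l\le L),\qquad b_M=u=h_{KL}.$$
For $j=\pi(L+1)+l$ with $0\le l\le L$, let $E_j$ be spanned by the vectors of earlier phases and by $e_\pi,f_{\pi,1},\dots,f_{\pi,l}$.

In each task, each $b_i$ has squared norm at most $2L\rho^2\le2R^2/3$. Hence $S^*$ is $R$-bounded.

**Step 1: The jumps.** At level $j=\pi(L+1)+l$, a call of accuracy $\delta$ raises the level by
$$J=\min\{\lceil\sigma^2/\delta\rceil,\ L+1-l\},$$
where $\sigma^2/0=\infty$. We check (4) in two cases.

If $J=L+1-l$, move all mass above $j+J$ to $h_{\pi+1}$. Then $c'$ is obtained from $c$ by deleting the coordinates of later phases, and (4) holds.

Otherwise $J\ge\sigma^2/\delta$. For $i>j+J$, the point $\Pi_jb_i$ is either $h_\pi$ or $h_\pi+\rho e_\pi$. Move the mass of the first kind to $h_\pi$. Spread the mass $\mu$ of the second kind evenly over $b_{j+1},\dots,b_{j+J}$. This preserves $\Pi_jc$. Outside $E_j$, the only coordinates of $c'$ are $-\sigma(\lambda_i+\mu/J)$ for $j<i\le j+J$. The corresponding coordinates of $c$ are $-\sigma\lambda_i$. The sum in (4) is therefore at most
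$$\frac{\sigma^2}J\Big(2\mu\sum_{j<i\le j+J}\lambda_i+\mu^2\Big)\le\frac{\sigma^2}J\le\delta.$$

Lemma 3, applied conditionally on the coins, shows that the real and ideal runs agree with probability $1-o(1)$ as $d\to\infty$. This is uniform over coordinators.

Since $\delta\le R^2$ and $\rho\le R/2$, every jump satisfies $J\le4R^2/(3\max\{\delta,\rho^2\})$. The jumps of the ideal run sum to at most $M$. The budget assumption therefore gives, in the ideal run,
$$\mathbf E\sum J\le\frac{KR^4}{108\rho^4}+o(1)\le\frac M6+o(1).\tag{9}$$

**Step 2: The losses.** Before round $t$, raise the level to $s_t=\lfloor(t-1)M/T\rfloor$ if it is lower. Write $s_t=\pi(L+1)+l$ with $0\le l\le L$. The round has the task of phase $\pi$ and the loss $-G\varphi_{\pi,l}/\sqrt2$, where
$$\varphi_{\pi,l}(w)=\langle e_\pi,w\rangle+\frac1{\sqrt L}\sum_{i\le l}\langle f_{\pi,i},w\rangle.$$
This functional has norm at most $\sqrt2$, so the gradient has norm at most $G$. The losses do not depend on the coordinator. Round $t$ contributes $GX_t$ to the quantity in (3), where
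$$X_t=\frac{\chi_\pi\rho-\varphi_{\pi,l}(w^t)}{\sqrt2}+2\,\mathrm{dist}(w^t,S^*).$$

**Step 3: Rounds that are ahead.** Call round $t$ *ahead* if its level exceeds $s_t$. Round 1 is not ahead. Consider a maximal interval $t_0+1,\dots,t_1$ of ahead rounds. Between rounds $t_0$ and $t_1$, only calls raise the level. They raise it by at least
$$s_{t_1}+1-s_{t_0}>(t_1-t_0)M/T.$$
By (9), the expected number of ahead rounds is at most $T/6+o(1)$.

On $S^*$ we have $\varphi_{\pi,l}\le\rho+\sqrt2\varepsilon$. Hence $X_t\ge-\rho/\sqrt2-\varepsilon$ in every round.

**Step 4: The other rounds.** If $\chi_\pi=0$, then $\varphi_{\pi,L}$ vanishes at every $b_i$, so it is at most $\sqrt2\varepsilon$ on $S^*$. Therefore
$$\mathrm{dist}(w^t,S^*)\ge(1-\chi_\pi)\big(\varphi_{\pi,L}(w^t)/\sqrt2-\varepsilon\big).$$
Condition on the level-$s_t$ data. They determine whether round $t$ is ahead and, if it is not, they determine $w^t$. The coin $\chi_\pi$ is independent of these data and of the frame. The vectors $f_{\pi,i}$ with $i>l$ have conditional mean zero. If round $t$ is not ahead, the conditional expectation of $X_t$ is thus at least
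$$\frac{\rho/2-\varphi_{\pi,l}(w^t)}{\sqrt2}+\frac{\varphi_{\pi,l}(w^t)}{\sqrt2}-\varepsilon=\frac\rho{2\sqrt2}-\varepsilon.$$

**Step 5: Combination.** In the ideal run,
$$\mathbf E\sum_tX_t\ge\frac{5T}6\cdot\frac\rho{2\sqrt2}-\frac T6\cdot\frac\rho{\sqrt2}-\varepsilon T-o(1)=\Big(\frac1{4\sqrt2}-\frac1{200}\Big)\rho T-o(1).$$
The variables $X_t$ are bounded independently of $d$, so the same estimate holds in the real run. For large $d$, it exceeds $\rho T/6$. Some choice of frame and coins then satisfies (3). ∎

## F Proof of Corollaries

**A constant tuning.** Put
$$D=R\sqrt K,\qquad a=D/\sqrt m,\qquad\sigma=\sqrt\delta,\qquad k=\frac a{a+\sigma}.$$
At every call, take $p_{i+1}^2=1/(2-k)$ and $r_i=(1-k)p_{i+1}$. Then $k_i=k$, $p_i^2-r_i^2\ge k$ and $B_i=\sigma ak$. Moreover,
$$\frac{a^2+\sigma ak}k=a^2+2a\sigma=\bar\rho^2.\tag{10}$$

**Proof of Corollary 1.** The constant tuning gives $A\le T^2/(mk)$ and $D^2+B\le m(a^2+\sigma ak)$. Lemma 2 and (10) give the upper bound.

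For the lower bound, let
$$\kappa=\sqrt{1-(\delta+\bar\rho^2)/R^2},\qquad\rho^2=\kappa^2a^2+2\kappa a\sigma,$$
so that $\kappa\bar\rho\le\rho\le\bar\rho$. In Lemma 4, assign $m/K$ consecutive blocks to each task and take all $\rho_i=\rho$. Take $\sigma_i=0$ where the task changes and $\sigma_i=\sigma$ elsewhere.

By (2), $a_i=\rho$ in the first block of each task and $a_i=\kappa a$ in the other blocks. In each task, each $b_i$ has squared norm at most
$$\rho^2+(m/K-1)\kappa^2a^2+\delta<\bar\rho^2+\kappa^2R^2+\delta=R^2.$$
The instance is therefore $R$-bounded for small $\varepsilon$. Lemma 4 gives regret at least $GT\kappa\bar\rho-\zeta$ for every $\zeta>0$. ∎

**Proof of Corollary 2.** Rounds $t$ and $t'$ lie in the same block with probability $(1-\alpha)^{|t-t'|}$. Hence $\mathbf E\sum_in_i^2\le2T/\alpha$. The constant tuning gives
$$\mathbf EA\le\frac{2T^2}{mk},\qquad D^2+\mathbf EB\le m(a^2+\sigma ak).$$
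Take expectations in Lemma 2 and optimize $\eta$. By (10), the result is at most $\sqrt2\,GT\bar\rho$.

For the converse, let $\rho=\min\{R,\bar\rho\}/13$. At least one of $144\rho^2\le a^2$ and $12\rho^2\le a\sigma$ holds, since otherwise $\bar\rho^2<168\rho^2$. Either inequality implies
$$\frac m{\max\{\delta,\rho^2\}}\le\frac{KR^2}{144\rho^4}.$$
Theorem 2 then applies. ∎

**Proof of (1).** Put $a=D/(\sum_in_i^2)^{1/2}$ and $\sigma_i=\sqrt{\delta_i}$. Take $r_i=0$ and $p_{i+1}^2=an_{i+1}/(an_{i+1}+\sigma_i)$. Then $k_i=1$, and
$$A=\sum_in_i^2+\frac1a\sum_{i<m}n_{i+1}\sigma_i,\qquad D^2+B=a^2A.$$
Lemma 2 with $\eta=a/G$ gives regret at most $GaA$, which is the right side of (1). ∎
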